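# On the number of links in a protection network for dynamic routing: Lower bounds and sparse designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A protection network on $n$ nodes must carry the traffic of any $k$ failed links on direct and two link paths. The heuristic of Ouveysi and Wirth for $k=2$ does this with a full mesh. We study the least capacity needed when only a fraction $p$ of the possible links may be built. Our results are asymptotic, for fixed $k\ge2$ and well mixed requirements, which include uniform, bounded i.i.d. and good expander requirements. The optimal capacity grows by the factor $1/(1-(1-p)^k)$ whenever this number is at most $3/2$, and by $2-p/2$ to first order for small $p$. Hence no method using $o(n^2)$ links can guarantee less than twice the optimum, which a star achieves. For $k=2$ we also solve the problem with a fixed charge per link asymptotically, and for uniform requirements we show how longer paths lower the barrier.

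*Keywords:* Survivability; Dynamic routing; Network synthesis; Lower bounds

## 1. Introduction

When links of a communication network fail, their traffic can be moved to a protection network, built on the same $n$ nodes from physically separate links. Ouveysi and Wirth [1] sought the protection network of least total capacity which withstands any two failures using only direct and two link paths. Their heuristic has reported errors below 4% on random problems. However, it puts capacity on all $\binom n2$ links whenever the positive requirements connect the nodes. Since each link must be laid separately, one would like the same accuracy with far fewer links. Our objective is to find how far this is possible.

As in [1], protection links do not fail, flows may be split, and a unit of capacity costs one on every link. We allow any fixed number $k\ge2$ of failures. We consider large networks with well mixed requirements (Definition 2), and permit a fraction $p$ of the links, with any topology and any capacities. We prove that the optimal capacity then grows asymptotically by the factor
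$$\frac1{1-(1-p)^k},$$
provided that $(1-p)^k\le1/3$. For two failures, an error of 4% therefore requires about 80% of all links, and halving the number of links costs one third more capacity. For small $p$ the factor is $2-p/2$ to first order. Between these ranges we obtain only bounds.

Network synthesis for one failure was solved by Gomory and Hu [2], and for two link paths by Gibbens and Kelly [3]. Further heuristics for two failures appear in [4], and Hassin and Levin [5] solved the two-commodity synthesis problem for 0/1 requirements. The closest work to ours is that of Gusfield [6] and Talluri [7] on optimal networks with few links, for one failure and paths of any length. There $O(n)$ links suffice. Two link routing is also the basis of Valiant load balancing [8]. For that model, optimality properties of the mesh are proved in [9,10], and a design method with fixed charges is given in [11]. We know of no earlier trade-off between links and capacity for protection networks.

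## 2. Optimal solution and requirement matrices

Let $V$ be the set of nodes and $r$ a symmetric non-negative requirement matrix. We write $x^+=\max\{x,0\}$, and $\langle x\rangle=\frac1n\sum_i x_i$ for a vector on $V$.

**Definition 1.** A protection network is a symmetric non-negative matrix $y$ with zero diagonal. Its *links* are the pairs with $y_{ij}>0$, and their number is $M$. Its *density* is $M/\binom n2$ and its *capacity* is $Z=\sum_{i<j}y_{ij}$. It is *feasible* if the requirements of any $k$ or fewer distinct pairs can be routed simultaneously on paths of at most two links.

Let $Z^{op}$ be the least capacity of a feasible network, and $Z_p$ the least capacity of a feasible network of density at most $p$. Put
$$\rho(p)=Z_p/Z^{op},\qquad q=1-p.$$

Let $\sigma_i$ be the sum of the $k$ largest requirements at node $i$. The links at $i$ need total capacity at least $\sigma_i$, so, as in [1, Lemma 3],
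$$Z^{op}\ge\tfrac12\sum_i\sigma_i. \tag{1}$$
A star whose link to each leaf $i$ has capacity $\sigma_i$ is feasible. Thus for every $r$, capacity at most $2Z^{op}$ can be had with at most $n-1$ links.

A lower bound on the number of links needs some assumption on $r$, since requirements confined to small clusters can be protected cluster by cluster.

**Definition 2** (Well mixed requirements). Let $0<\mu<1$. A requirement matrix with entries in $[0,1]$ is *$\mu$-mixing* if there is a row-stochastic matrix $P$ with zero diagonal such that

(i) $r_{ij}\ge1-\mu$ whenever $P_{ij}>0$;

(ii) $\|Px\|_2\le\mu\|x\|_2$ whenever $\langle x\rangle=0$.

There are three main examples.

* *Uniform requirements.* If $r_{ij}=1$ for all $i\ne j$, take $P=r/(n-1)$ and $\mu=1/(n-1)$.
* *Random requirements.* Draw the $r_{ij}$, $i<j$, independently from a fixed distribution on $[0,1]$ whose support contains 1. For fixed $\mu$, the pairs with $r_{ij}\ge1-\mu$ form a random graph with edge probability $\theta>0$. With probability tending to one, its degrees exceed $\theta n/2$ and its adjacency matrix is within $O(\sqrt n)$ of $\theta\mathbf 1\mathbf 1^T$ in operator norm [12]. Normalizing the rows shows that $r$ is then $\mu$-mixing for large $n$.
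* *Expander requirements.* For arbitrarily large $d$ there are infinitely many $d$-regular graphs whose eigenvalues, apart from the largest, have absolute value at most $2\sqrt{d-1}$ [13]. The adjacency matrix of such a graph is $(2/\sqrt d)$-mixing, although it has only $dn/2$ positive requirements.

Apply (ii) to the $j$th unit vector minus $\mathbf 1/n$. This gives $|P_{ij}-1/n|\le\mu$ for all $i,j$, and hence
$$n\ge1/\mu,\qquad P_{ij}\le2\mu. \tag{2}$$
For $\mu\le1/(2k)$, every node therefore has $k$ requirements of size at least $1-\mu$. By (1), and by Lemma 1 below with $h=n-1$,
$$(1-\mu)\,kn/2\le Z^{op}\le kn/2. \tag{3}$$

## 3. Designs with fewer links

In this section $r$ is any requirement matrix with entries in $[0,1]$.

### 3.1. Hub networks

The first design is load balancing over a set of hubs (compare [8,10]). It runs from the star, for $h=1$, to the uniform mesh used in [1,3], for $h=n-1$.

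**Procedure A:**

**Step 1.** Choose $h$ nodes as hubs, where $1\le h\le n-1$.

**Step 2.** Give capacity $k/h$ to every pair of nodes which contains a hub.

**Lemma 1.** *Procedure A gives a feasible network with $\binom n2-\binom{n-h}2$ links and capacity $k(2n-h-1)/2$.*

**Proof.** Any two nodes are joined by $h$ link-disjoint paths of at most two links. Spread each requirement evenly over such paths. Then $k$ requirements put at most $k/h$ on any link. The number of links equals $h(2n-h-1)/2$, which gives the capacity. ∎

### 3.2. Random meshes

Fix $0<p<1$ and $\varepsilon>0$.

**Procedure B:**

**Step 1.** Select each pair of nodes independently with probability $p$. Repeat if more than $p\binom n2$ pairs are selected.

**Step 2.** Give each selected pair the capacity $c=\dfrac{(1+\varepsilon)k}{np(1-q^k)}$.

**Lemma 2.** *The network of Procedure B has capacity at most $\frac{1+\varepsilon}{1-q^k}\cdot\frac{kn}2$. It is feasible with probability tending to one as $n\to\infty$.*

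**Proof.** The capacity bound is immediate. Consider the following property. For all $R\subseteq T\subseteq V$ with $|T|\le2k$, at least $np^{|R|}q^{|T\setminus R|}/(1+\varepsilon)$ nodes outside $T$ have exactly $R$ as their set of neighbours in $T$. Each of these $O(n^{2k})$ conditions fails with exponentially small probability, by Chernoff's bound. Step 1 accepts a sample with probability tending to $1/2$. So the accepted sample has the property with probability tending to one, and we show that it implies feasibility.

It suffices to route one unit for each of exactly $k$ pairs. Let $T$ be the set of their ends. A node outside $T$ *serves* a pair if it is adjacent to both its ends. A node which serves $m\ge1$ pairs carries $c/m$ for each of them. Every link used has exactly one end outside $T$, so its load is at most $c$.

Fix one of the pairs, $e$. Let $R$ contain both ends of $e$, and each other node of $T$ independently with probability $p$. Let $X$ count the other failed pairs inside $R$. By the property above, the flow delivered for $e$ is at least
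$$\frac{cn}{1+\varepsilon}\,p^2\,\mathsf E\frac1{1+X}.$$
For each of the other $k-1$ pairs choose an end outside $e$, and let node $v$ be chosen $m_v$ times. Then $X\le\sum_{v\in R}m_v$. For $0<z\le1$, independence and Jensen's inequality give
$$\mathsf Ez^X\ge\prod_v(q+pz^{m_v})\ge(q+pz)^{k-1}.$$
Integrating over $z$ gives $\mathsf E\frac1{1+X}\ge(1-q^k)/(kp)$. The flow for $e$ is thus at least one. ∎

### 3.3. An example

Let $k=2$ and $p=1/2$, so that $c\approx16/(3n)$. If two links with a common end fail, about $n/8$ nodes serve only the first, $n/8$ only the second, and $n/8$ both. Each failed link receives about $(3n/16)c\approx1$. The total capacity is about $4n/3$, against about $1.71n$ for Procedure A with the same number of links.

## 4. Lower bounds

Let $r$ be $\mu$-mixing, and let $y$ be a feasible network of density at most $p$. Put
$$w=y/k,\qquad s_i=\sum_l w_{il},\qquad S=\langle s\rangle=\frac{Z}{kn/2}.$$
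All our lower bounds on $S$ are at most 2, so we assume $S\le2$. Constants in the $O$ notation of this section depend only on $k$.

### 4.1. Averaging over failure scenarios

We use only scenarios in which the $k$ failed links have a common end. Given a non-empty $J\subseteq V$, draw $j_1,\dots,j_k$ independently and uniformly from $J$, and define
$$F_{il}=\mathsf E\min\{w_{il},\,w_{j_1l}+\dots+w_{j_kl}\},\qquad F_i=\sum_lF_{il}.$$
Let $f_l$ be the fraction of nodes $j\in J$ with $w_{jl}=0$. The two arguments of the minimum give
$$F_{il}\le w_{il}(1-f_l^k), \tag{4}$$
$$F_{il}\le\frac k{|J|}\sum_{j\in J}w_{jl}. \tag{5}$$

The pairs $ij_a$ need not have large requirements. The next lemma overcomes this by applying the expander mixing argument [14] to each level set of the capacities.

**Lemma 3.** *If $|J|\ge\sqrt\mu\,n$, then $\langle(1-F)^+\rangle=O(\sqrt\mu)$.*

**Proof.** Put $\gamma=\sqrt\mu$ and $P_i(J)=\sum_{j\in J}P_{ij}$. Call $i$ *good* if $P_i(J)\ge\gamma/2$. Definition 2(ii), applied to $\mathbf 1_J-(|J|/n)\mathbf 1$, shows that at most $4\mu^2n/\gamma^2=4\mu n$ nodes are not good. They contribute at most $4\mu$ to the average.

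For a good node $i$, let $Q_i$ be row $i$ of $P$ conditioned on $J$. By (2), $Q_i$ gives each node probability at most $4\gamma$. Let $F'_{il}$ and $F'_i$ be defined as above, but with $j_1,\dots,j_k$ drawn from $Q_i$.

These $k$ nodes are distinct with probability at least $1-2k^2\gamma$. When they are, let the links $ij_1,\dots,ij_k$ fail. The flow through a tandem node $l$ is at most $\min\{y_{il},\sum_a y_{j_al}\}$. Adding the direct flows and dividing by $k$, we get
$$1-\mu\le\sum_aw_{ij_a}+\sum_l\min\Big\{w_{il},\sum_aw_{j_al}\Big\}.$$
Taking expectations gives
$$F'_i\ge1-\mu-2k^2\gamma-4k\gamma s_i. \tag{6}$$

It remains to compare $F'$ with $F$. Fix $l$, let $X_z=\{j:w_{jl}>z\}$, and let $U$ be the uniform distribution on $J$. For $b\ge0$,
$$\min\{w_{il},b+w_{jl}\}=\min\{w_{il},b\}+\int_0^{(w_{il}-b)^+}\mathbf 1_{X_z}(j)\,dz.$$
Changing the distributions of $j_1,\dots,j_k$ one at a time therefore gives
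$$|F_{il}-F'_{il}|\le k\int_0^{w_{il}}|Q_i(X_z)-U(X_z)|\,dz.$$

The vector $x^z=\mathbf 1_{X_z\cap J}-U(X_z)\mathbf 1_J$ has mean zero and squared norm at most $|X_z|$. Moreover $Q_i(X_z)-U(X_z)=(Px^z)_i/P_i(J)$, and $z<w_{il}$ means that $i\in X_z$. By the Cauchy–Schwarz inequality and Definition 2(ii),
$$\sum_{i\text{ good}}|F_{il}-F'_{il}|\le\frac{2k}\gamma\int_0^\infty\sum_{i\in X_z}|(Px^z)_i|\,dz\le\frac{2k\mu}\gamma\int_0^\infty|X_z|\,dz=2k\gamma s_l.$$
Sum over $l$, and use (6) and $S\le2$. ∎

### 4.2. Two inequalities for symmetric matrices

If all nodes have the same degree, then (4) and Lemma 3 with $J=V$ already match Lemma 2. The difficulty is that a design may concentrate its capacity at nodes of high degree, and for small $p$ Procedure A gains by doing so. The next two lemmas limit this gain.

In this subsection only, $w$ is any symmetric non-negative matrix, possibly with non-zero diagonal. Its row sums are $s_i$, and $S=\langle s\rangle$.

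**Definition 3.** A vector $t\in[0,1]^V$ is *admissible* for $w$ if $\sum_lw_{il}(1-t_l^2)\ge1$ for every $i$.

Let $\lambda$ be the least number such that
$$2-\lambda x\le\frac1{x(2-x)}\qquad\text{for }0<x\le1, \tag{7}$$
and let $p^*$ be a point of equality. Numerically $\lambda\approx1.357$ and $p^*\approx0.559$, but we need only
$$4/3\le\lambda\le3/2,\qquad p^*\ge1/2.$$
Taking $x=1/2$ gives $\lambda\ge4/3$. With $z=1-x$, the identity $2-(1+3z)(1-z^2)=(3z+4)(z-\frac12)^2+\frac z4$ gives $\lambda\le3/2$. The right side of (7) is convex, so it lies above its tangent $(20-16x)/9$ at $x=1/2$. This tangent exceeds $2-4x/3$ for $x<1/2$, which gives $p^*\ge1/2$.

**Lemma 4.** *If $t$ is admissible, then $S\ge2-\lambda(1-\langle t\rangle)$.*

**Proof.** Put $b=2-\lambda$ and $\pi(x)=b+\lambda x$. On $[0,1]$ we have $\pi>0$, and $\pi(x)(1-x^2)\le1$ by (7). We claim that
$$G(x,z)=\pi(x)(1-z^2)+\pi(z)(1-x^2)\le2\qquad\text{on }[0,1]^2.$$
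With $m=x+z$ we have $G=2b+\lambda m-bm^2+xz(2b-\lambda m)$. For fixed $m$ this is affine in $xz$, so the maximum over the square is attained on the diagonal or on the boundary. On the diagonal $G\le2$. If $x=1$, then $G=2(1-z^2)\le2$. A point with $x=0$ and $z<1$ is not a maximum, since there $\partial G/\partial x=\lambda(1-z^2)>0$. The other two sides are symmetric, and the claim follows.

By admissibility and the symmetry of $w$,
$$\sum_i\pi(t_i)\le\sum_{i,l}w_{il}\,\pi(t_i)(1-t_l^2)=\tfrac12\sum_{i,l}w_{il}\,G(t_i,t_l)\le nS.\qquad∎$$

**Lemma 5.** *If $t$ and $\tau$ are admissible and $\max_lt_l\le\langle\tau\rangle$, then*
$$S\ge\min\Big\{\frac32,\ \frac1{1-\langle t^2\rangle}\Big\}.$$

**Proof.** Put $u=\langle t^2\rangle$ and $v=\langle\tau\rangle^2$. Then $t_l^2\le v$ for all $l$, and $u\le v$. Admissibility gives $s_i\ge1$, so we may assume $u>0$. There are two cases.

**Case a:** $v\ge4/9$. Lemma 4 applied to $\tau$ gives $S\ge2-\lambda/3\ge3/2$.

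**Case b:** $v<4/9$. Suppose that $S<1/(1-u)$. We use $t$ to bound $\langle1/s\rangle$, and then $\tau$ to reach a contradiction. Put
$$c=\frac1{1-v},\qquad X=\langle(c-s)^+\rangle,\qquad Y=\langle(s-c)^+\rangle=X-(c-S).$$
Admissibility of $t$ can be written as
$$(1-v)(c-s_i)\le\sum_lw_{il}(v-t_l^2).$$
The right side is non-negative, so we may replace $c-s_i$ by its positive part. Averaging over $i$ and using symmetry,
$$(1-v)X\le\langle s(v-t^2)\rangle\le c(v-u)+vY.$$
Thus $(1-2v)X\le c(v-u)-v(c-S)$. Our supposition gives $c-S\ge c(v-u)/(1-u)$, and so
$$\frac Xc\le(v-u)\,\frac{1-u-v}{(1-u)(1-2v)}\le\frac{v-u}u.$$
The last step holds because $u\le v<4/9$ and
$$(1-u)(1-2v)-u(1-u-v)=(1-u)^2-v(2-3u)\ge(1-u)^2-\tfrac49(2-3u)=(u-\tfrac13)^2.$$

Next, $1/s_i\le(1+(c-s_i)^+)/c$. This is clear for $s_i\ge c$, and for $1\le s_i\le c$ it is equivalent to $(s_i-1)(c-s_i)\ge0$. Hence
$$\langle1/s\rangle\le1-v+\frac{v-u}u=\frac{v(1-u)}u.$$
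Finally, average the admissibility conditions for $\tau$ and apply the Cauchy–Schwarz inequality:
$$S-1\ge\langle s\tau^2\rangle\ge\frac{\langle\tau\rangle^2}{\langle1/s\rangle}\ge\frac u{1-u}.$$
This contradicts $S<1/(1-u)$. ∎

### 4.3. The main bound

**Theorem 1.** *Let $k\ge2$ and let $r$ be $\mu$-mixing. Every feasible network of density at most $p$ satisfies*
$$\frac Z{kn/2}\ge\min\Big\{\frac32,\ \frac1{1-q^k}\Big\}-O(\mu^{1/4}), \tag{8}$$
$$\frac Z{kn/2}\ge2-\lambda(1-q^{k/2})-O(\mu^{1/4}). \tag{9}$$

**Proof.** Let $d_l$ be the number of links at $l$, and put $g_l=1-d_l/n$. Then $\langle g\rangle\ge q$. Let $J$ consist of $\lceil\sqrt\mu\,n\rceil$ nodes of smallest degree, and let $f$ be its vector from Section 4.1. By symmetry, $\beta=\langle f\rangle$ is the mean of $g$ over $J$. So $g_l\le\beta$ outside $J$, and
$$\langle\min\{g,\beta\}\rangle\ge q-|J|/n\ge q-2\sqrt\mu. \tag{10}$$

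Apply Lemma 3 and (4) to the sets $V$ and $J$. They give a vector $\xi\ge0$ with $\langle\xi\rangle=O(\sqrt\mu)$ such that, for all $i$,
$$\sum_lw_{il}(1-g_l^k)\ge1-\xi_i,\qquad\sum_lw_{il}(1-f_l^k)\ge1-\xi_i.$$
We absorb the errors in the diagonal. With $\varepsilon=\mu^{1/4}$, put
$$\tilde w=(1+\varepsilon)\Big(w+\frac{\operatorname{diag}\xi}\varepsilon\Big),\qquad t_l=\frac{\min\{g_l,\beta\}^{k/2}}{\sqrt{1+\varepsilon}},\qquad\tau_l=\frac{f_l^{k/2}}{\sqrt{1+\varepsilon}}.$$
The number $(1+\varepsilon)(1-t_l^2)$ is at least $1-g_l^k$ and at least $\varepsilon$. Hence $t$ is admissible for $\tilde w$, and in the same way so is $\tau$. The mean row sum of $\tilde w$ is $S+O(\varepsilon)$.

Since $k\ge2$, Jensen's inequality gives $\langle\tau\rangle\ge\beta^{k/2}/\sqrt{1+\varepsilon}\ge\max_lt_l$. Together with (10), it also gives $\langle t\rangle\ge q^{k/2}-O(\varepsilon)$ and $\langle t^2\rangle\ge q^k-O(\varepsilon)$. Now Lemma 5 yields (8), and Lemma 4 yields (9). ∎

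### 4.4. Networks of small density

For small $p$ we can improve (9) by using (5) as well.

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\frac Z{kn/2}\ge2-\frac p2-O(p^{1+1/k})-O(\sqrt\mu).$$

**Proof.** Put $\varepsilon=(64k^2p)^{1/k}$. We may assume $\varepsilon\le1/2$, since otherwise a large constant makes the claim trivial. Let $A$ be the set of nodes of degree at least $n/(16k)$, and take $J=V\setminus A$. Then $|A|\le16kpn\le n/2$. For $l\in J$ we have $1-f_l\le1/(8k)$, and so $1-f_l^k\le1/8$.

Let $H=\{l\in A:f_l\le\varepsilon\}$. Counting the links between $H$ and $J$ gives $|H|(1-\varepsilon)|J|\le pn^2/2$. Hence
$$|H|/n\le p/2+O(p^{1+1/k}). \tag{11}$$
Put $\pi_i=1$ on $H$ and $\pi_i=2$ elsewhere. By Lemma 3,
$$\sum_{i,l}\pi_iF_{il}\ge2n-|H|-O(\sqrt\mu\,n). \tag{12}$$

Bound the terms with $i\in A$ and $l\notin H$ by (5). As $2k|A|/|J|\le\varepsilon^k$, their total is at most $\varepsilon^k\sum_{j\in J,\,l\notin H}w_{jl}$. Bound all other terms by (4). Each unordered pair then has the following total coefficient on its entry of $w$.

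| Ends of the pair | Coefficient at most |
|---|---|
| both in $H$ | $1+1$ |
| exactly one in $H$ | $2$ |
| both in $A\setminus H$ | $0$ |
| one in $A\setminus H$, one in $J$ | $2(1-\varepsilon^k)+\varepsilon^k$ |
| both in $J$ | $1/2+2\varepsilon^k$ |

No coefficient exceeds 2. So the left side of (12) is at most $2\sum_{i<l}w_{il}=nS$, and (11) completes the proof. ∎

## 5. The trade-off between links and capacity

In this section $r$ is $\mu$-mixing and $o(1)$ refers to $\mu\to0$, which forces $n\to\infty$ by (2). For uniform requirements this simply means $n\to\infty$. For the random requirements of Section 2 the limits hold in probability as $n\to\infty$.

**Theorem 3.** *Fix $k\ge2$ and $0<p\le1$.*

(i) *If $q^k\le1/3$, then $\rho(p)=1/(1-q^k)+o(1)$.*

(ii) *In all cases*
$$2-\lambda(1-q^{k/2})-o(1)\le\rho(p)\le\min\Big\{\frac1{1-q^k},\ 1+\sqrt q\Big\}+o(1).$$

(iii) *$\rho(p)=2-p/2+O(p^{1+1/k})+o(1)$, where the implied constant depends only on $k$.*

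**Proof.** By (3), $Z^{op}=(1+o(1))kn/2$. Procedure A with $h=n-1-\lceil\sqrt q\,n\rceil$ has density at most $p$ and capacity $(1+\sqrt q+o(1))kn/2$. Together with Lemma 2 this gives the upper bound in (ii). The upper bounds in (i) and (iii) follow, since $1+\sqrt q\le2-p/2$. The lower bounds are Theorems 1 and 2. ∎

Table 1 lists some values given by part (i).

**Table 1.** Limiting fraction of links which is necessary and sufficient for a given capacity

| Capacity above $Z^{op}$ | $k=2$ | $k=3$ | $k=5$ |
|---|---|---|---|
| 1% | 0.900 | 0.785 | 0.603 |
| 4% | 0.804 | 0.662 | 0.479 |
| 12.5% | 0.667 | 0.519 | 0.356 |
| 33.3% | 0.500 | 0.370 | 0.242 |

**Corollary 1.** *Let $0<\varepsilon<1$, and let $\mu$ be small enough in terms of $k$ and $\varepsilon$. Every feasible network with $Z\le(2-\varepsilon)Z^{op}$ has at least $\frac\varepsilon k\binom n2$ links.*

**Proof.** Let $p$ be its density. We have $1-q^{k/2}\le kp/2$ and $\lambda\le3/2$. So (3) and (9) give $\varepsilon\le3kp/4+O(\mu^{1/4})$. Choose $\mu$ so that the last term is at most $\varepsilon/4$. ∎

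Thus the factor 2 of the star is the best guarantee for any method which always uses $o(n^2)$ links. By the expander example, this remains true when every node has only a bounded number of positive requirements, the bound depending on $k$ and on the desired saving $\varepsilon$.

Our bounds also settle the problem in which every link carries the same installation charge, whatever the size of that charge.

**Corollary 2.** *Let $k=2$. Uniformly in $a\ge0$, the minimum of $Z+aM$ over feasible networks is*
$$(1+o(1))\min\Big\{(2+a)(n-1),\ \min_{1/2\le p\le1}\Big(\frac n{p(2-p)}+ap\binom n2\Big)\Big\}.$$
*So either a star or a random mesh of density at least $1/2$ is asymptotically optimal.*

**Proof.** The upper bound comes from the star and from Lemma 2, with $p$ taken from an arbitrarily fine finite grid.

For the lower bound, take a feasible network of density $p$. The support of $P$ is connected, since otherwise $P$ would fix a non-zero vector of mean zero. So $M\ge n-1$, that is, $p\ge2/n$. If $p\ge1/2$, use (8). Otherwise $2/n\le p\le p^*$, and (9) gives
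$$Z+aM\ge n(2-\lambda p)+ap\binom n2-o(n).$$
The main term is affine in $p$, so it is least at an end of this interval. At $p=2/n$ it is $(2+a)(n-1)-O(1)$. At $p=p^*$ it equals $n/(p^*(2-p^*))+ap^*\binom n2$, and $p^*\ge1/2$. ∎

## 6. Longer paths

The quadratic bound is caused by the limit of two links per path. In this section $k=2$ and all requirements equal one. By (1) and Lemma 1, the optimal capacity is $n$ for every path limit of two or more.

**Theorem 4.** *Let $k=2$, let $r$ be uniform, fix $0<\varepsilon<1$ and let $n\to\infty$.*

(i) *If paths of at most three links are allowed, every feasible network with $o(n^{3/2})$ links has $Z\ge(4/3-o(1))n$.*

(ii) *With such paths, $O(n/\varepsilon)$ links suffice for $Z\le(4/3+\varepsilon)n$. If $n$ is a square, $n^{3/2}-n$ links suffice for $Z=n$.*

(iii) *If paths of at most four links are allowed, $O(n/\varepsilon)$ links suffice for $Z\le(1+\varepsilon)n$.*

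**Proof.** (i) Write $M=\eta^2n^{3/2}$ with $\eta\to0$, and assume $Z\le2n$. Let $A$ be the set of nodes of degree above $\eta\sqrt n$, and let $B=V\setminus A$. Then $|A|\le2\eta n$. For $i\in B$ put $c_i=\sum_ly_{il}\ge2$ and $z_i=\sum_{l\in A}y_{il}$.

Choose distinct $i,j,j'\in B$ at random, and let $ij$ and $ij'$ fail. On a path of at most three links, every interior node is next to an end. So the paths which meet $A$ carry at most $z_i+z_j+z_{j'}$.

A path inside $B$ which starts with the link $il$ can end at no more than $1+\eta^2n$ nodes. Given $i$, the expected flow on paths inside $B$ is therefore at most $2c_i(1+\eta^2n)/(|B|-1)$. Its average over $i$ is $o(1)$.

The total flow is 2, so the mean of $z_i$ over $B$ is at least $2/3-o(1)$. Hence
$$Z\ge\tfrac12\sum_{i\in B}(c_i+z_i)\ge(4/3-o(1))n.$$

(ii) Split $V$ into groups of sizes between $g$ and $2g$, where $g=4+\lceil7/\varepsilon\rceil$. Join all pairs within each group, and join every node to an auxiliary node $0$. This uses $O(n/\varepsilon)$ links. At the end, merge $0$ with any node of $V$, which increases neither the capacity nor any path length.

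In a group of size $m$, give the inner links capacity $4/(3(m-4))$ and the links to $0$ capacity $2/3$. The capacity per node is $4/3+2/(m-4)\le4/3+\varepsilon$.

Given two failed pairs, orient them so that a common end, if there is one, is the source of both. In each group choose $m-4$ *relays* which are not ends of these pairs. For a pair with source $i$ and sink $j$, send $2/3$ along the paths $i,l,0,j$ and $1/3$ along the paths $i,0,l',j$. Here the flow is spread evenly over the relays $l$ in the group of $i$ and the relays $l'$ in the group of $j$.

A source sends at most $4/3$ to its relays and at most $2/3$ to $0$. A sink receives $1/3$ from its relays and $2/3$ from $0$. The link from a relay to $0$ carries at most $2/(m-4)\le2/3$. So the network is feasible.

For $n=m^2$ we use the two-dimensional generalized hypercube [15]. Place the nodes on an $m\times m$ grid, and join nodes in the same row or column with capacity $1/(m-1)$. Then $M=n(m-1)$ and $Z=n$. Any two nodes are joined by $2(m-1)$ link-disjoint paths of at most three links:

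* For $(a,b)$ and $(c,d)$ with $a\ne c$ and $b\ne d$, take the paths through $(a,x),(c,x)$ for $x\ne b,d$, those through $(x,b),(x,d)$ for $x\ne a,c$, and the two paths through $(a,d)$ and through $(c,b)$.
* For $(a,b)$ and $(a,d)$, take the $m-1$ paths of at most two links in their row, and the paths through $(x,b),(x,d)$ for $x\ne a$. Columns are symmetric.

Spreading each of the two requirements evenly over its paths respects the capacities.

(iii) Use the groups and relays of (ii), with capacity $2/(m-4)$ on inner links and $4/(m-4)$ on links to $0$. Spread each requirement evenly over the walks $i,l,0,l',j$. An end exchanges at most 2 with its relays, and each unit of flow passes through relays twice, so the capacities suffice. The capacity per node is $1+7/(m-4)\le1+\varepsilon$. ∎

## 7. Conclusions

For large networks with well mixed requirements, the full mesh built in [1] can be thinned only slightly at the accuracy reported there. A random mesh has asymptotically the fewest links for every capacity allowance below 50%. Any fixed saving on the factor 2 of a star requires a positive fraction of all links. For two failures and uniform requirements, three link paths lower this barrier from 2 to $4/3$ and its threshold from $n^2$ to $n^{3/2}$ links, and four link paths remove it.

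We have not determined the whole curve $\rho(p)$. For $k=2$ the formula $1/(p(2-p))$ is proved for $p\ge1-1/\sqrt3\approx0.423$. It is false for $p\le0.32$, where Procedure A is better. The density at which it first fails, and the exact curve below that density, remain open.

## References

[1] I. Ouveysi, A. Wirth, On design of a survivable network architecture for dynamic routing: Optimal solution strategy and an efficient heuristic, European Journal of Operational Research 117 (1999) 30–44.

[2] R.E. Gomory, T.C. Hu, Multi-terminal network flows, Journal of SIAM 9 (1961) 551–570.

[3] R.J. Gibbens, F.P. Kelly, Dynamic routing in fully connected networks, IMA Journal of Mathematical Control and Information 7 (1990) 77–111.

[4] I. Ouveysi, A. Wirth, Fast heuristics for protection networks for dynamic routing, Journal of the Operational Research Society 50 (1999) 262–267.

[5] R. Hassin, A. Levin, Synthesis of 2-commodity flow networks, Mathematics of Operations Research 29 (2004) 280–288.

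[6] D. Gusfield, Simple constructions for multi-terminal network flow synthesis, SIAM Journal on Computing 12 (1983) 157–165.

[7] K.T. Talluri, Network synthesis with few edges, Networks 27 (1996) 109–115.

[8] L.G. Valiant, G.J. Brebner, Universal schemes for parallel communication, Proceedings of the 13th ACM Symposium on Theory of Computing, 1981, pp. 263–277.

[9] I. Keslassy, C.-S. Chang, N. McKeown, D.-S. Lee, Optimal load-balancing, Proceedings of IEEE INFOCOM, 2005.

[10] M. Babaioff, J. Chuang, On the optimality and interconnection of Valiant load-balancing networks, Proceedings of IEEE INFOCOM, 2007.

[11] A.R. Curtis, A. López-Ortiz, Capacity provisioning a Valiant load-balanced network, Technical Report CS-2009-02, University of Waterloo, 2009.

[12] Z. Füredi, J. Komlós, The eigenvalues of random symmetric matrices, Combinatorica 1 (1981) 233–241.

[13] A. Lubotzky, R. Phillips, P. Sarnak, Ramanujan graphs, Combinatorica 8 (1988) 261–277.

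[14] N. Alon, F.R.K. Chung, Explicit construction of linear sized tolerant networks, Discrete Mathematics 72 (1988) 15–19.

[15] L.N. Bhuyan, D.P. Agrawal, Generalized hypercube and hyperbus structures for a computer network, IEEE Transactions on Computers 33 (1984) 323–333.
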